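# Unbiased Shrinkage with a Single Control Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear regression with an intercept, homoscedastic Normal noise, and Normal controls that are independent of treatment, Spiess (2017) improves on the least-squares treatment effect without bias when there are at least three controls. I show that one control is enough. For any number of treatments, and every sample size at which least squares has finite risk, I construct an exactly unbiased estimator with strictly smaller risk at every parameter value. Here bias and risk are averaged over the controls, and all nuisance parameters are unknown. I then determine how much unbiased dominating estimators can gain. For fixed dimensions, the largest relative risk reduction that can be guaranteed on a root-$n$ neighborhood of zero has order $n^{-3/2}$ with one control, $1/(n\log n)$ with two, and $1/n$ with three or more. When the control coefficients range over wider shrinking neighborhoods, I also find the exact constant for two or more controls.

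## Introduction

A researcher who analyzes a randomized trial often adjusts for only one or two baseline variables. With one treatment and one control she estimates two slopes, too few for the argument of James and Stein (1961). If she also insists on unbiasedness, is least squares admissible? In the Normal linear model with Normal controls, I show that it is not, and I determine the order of the largest possible improvement.

The closest result is that of Spiess (2017). Building on Baranchik (1973), he shrinks the coefficients of $k\ge3$ controls and obtains an unbiased estimator that dominates least squares. Earlier, Brown (1990) showed that the least-squares intercept is inadmissible given at least two Normal regressors with known mean and covariance, without requiring the competitor to be unbiased. Portnoy (1975) and Berger (1976) showed in location problems that nuisance parameters can count toward the dimension at which inadmissibility sets in. Recently, Kelley and Wager (2026) have compared particular regression adjustments to second order. The bounds below cover all unbiased estimators that dominate least squares.

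I establish three results in Spiess's model. First, least squares is inadmissible among unbiased estimators for every $k\ge1$. This cannot be improved, since for $k=0$ it is the minimum-variance unbiased estimator. Second, the gain of an unbiased dominating estimator obeys a finite-sample Hardy inequality. For fixed dimensions, the resulting bounds on shrinking neighborhoods are attained in order for every $k$. For $k\ge2$ the constant is attained too, if the neighborhood for the control coefficients shrinks more slowly than $n^{-1/2}$. Third, outside very small samples, three controls are necessary if the estimator must respect shifts in both the treatment effect and the level of the outcome. I give the exact threshold when either requirement is dropped.

The construction rests on two ideas. One is to shrink the treatment effect when the controls are unusually imbalanced and to expand it when they are unusually balanced, so that the biases cancel exactly. The other is to use the sample mean of the outcome, whose variance grows with the control coefficients, as the missing third dimension.

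Section 1 gives the model. Section 2 constructs the estimator and proves dominance. Section 3 bounds the gain and shows that the bound is attained. Section 4 treats invariance.

## 1. Regression Model and Canonical Form

Let $m,k\ge1$ and
$$Y_i=\alpha+x_i'\beta+W_i'\gamma+U_i,\qquad i=1,\dots,n.$$
The treatments $x_i\in\mathbb R^m$ are held fixed, and $(\mathbf 1,x)$ has rank $1+m$. The controls $W_i\sim\mathcal N(\alpha_W,\Sigma)$ in $\mathbb R^k$ and the errors $U_i\sim\mathcal N(0,\sigma^2)$ are all independent. The parameter $\theta=(\alpha,\beta,\gamma,\sigma^2,\alpha_W,\Sigma)$ is unknown, with $\sigma>0$ and $\Sigma$ positive definite. This is the exogenous-treatment model of Spiess (2017). As there, bias and risk are conditional on $x$ but not on $W$.

Take an orthonormal basis $(q_0,q_x,q_\perp)$ of $\mathbb R^n$ in which $q_0=\mathbf 1/\sqrt n$ and $(q_0,q_x)$ spans the columns of $(\mathbf 1,x)$. Then $q_\perp$ has $s=n-m-1$ columns. In this basis,
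$$Y_0^*=\eta+W_0^{*\prime}\gamma+U_0^*,\qquad Y_j^*=\mu_j+W_j^{*\prime}\gamma+U_j^*\ \ (1\le j\le m),\qquad Y_\perp^*=W_\perp^*\gamma+U_\perp^*.\tag{1}$$
Here $\mu=q_x'x\beta$, $Y_0^*=\sqrt n\,\bar Y$, $\eta=\mathrm E Y_0^*$, and $W_0^*=\sqrt n(\bar W-\alpha_W)$. The rows of $W^*$ are iid $\mathcal N(0,\Sigma)$ and independent of $U^*\sim\mathcal N(0,\sigma^2I)$. My estimators do not use the unobserved row $W_0^*$.

With $S=W_\perp^{*\prime}W_\perp^*$, the least-squares (OLS) estimators are
$$\hat\gamma=S^{-1}W_\perp^{*\prime}Y_\perp^*,\qquad \hat\mu_j=Y_j^*-W_j^{*\prime}\hat\gamma .$$
The loss is squared error in $\mu$, which is Spiess's prediction-norm loss in $\beta$. OLS has risk $m\sigma^2(1+k/(s-k-1))$ if $n\ge m+k+3$. I assume this throughout. In smaller samples OLS is undefined or has infinite risk, while the regression without controls is unbiased with finite risk.

The *gain* of an estimator $\tilde\mu$ is
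$$\Delta(\theta)=\sum_{j=1}^m\Delta_j(\theta),\qquad \Delta_j=\frac{\mathrm E(\hat\mu_j-\mu_j)^2-\mathrm E(\tilde\mu_j-\mu_j)^2}{\sigma^2}.$$
I call $\tilde\mu$ an *unbiased improvement* if $\mathrm E\tilde\mu=\mu$ and $\Delta\ge0$ at every $\theta$.

I write $\|\gamma\|_\Sigma^2=\gamma'\Sigma\gamma$. I repeatedly use Chebyshev's association inequality: if $w\ge0$, $f$ and $g$ are functions of one real random variable, with $f$ nondecreasing and $g$ nonincreasing, then
$$\mathrm E[wfg]\,\mathrm E[w]\le \mathrm E[wf]\,\mathrm E[wg].\tag{2}$$

## 2. An Unbiased Correction to Least Squares

I correct each coordinate of $\hat\mu$ separately. Fix $j\in\{1,\dots,m\}$ and put $N=s+1$.

### 2.1 An ancillary measure of imbalance

Let
$$T=S+W_j^*W_j^{*\prime},\qquad b=T^{-1/2}W_j^* .$$
Stack $W_j^{*\prime}$ on top of $W_\perp^*$. The law of this $N\times k$ matrix is invariant under left multiplication by orthogonal matrices. Its product with $T^{-1/2}$ is therefore a uniformly distributed orthonormal frame, independent of $T$. Hence $b$, the first row of that frame, is independent of $T$. It has the known law of the first $k$ coordinates of a uniform point on the unit sphere in $\mathbb R^N$.

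Regressing $(Y_j^*,Y_\perp^*)$ on the first unit vector and this frame gives the coefficients $(\hat\mu_j,T^{1/2}\hat\gamma)$. Given $(W_j^*,W_\perp^*)$,
$$\begin{pmatrix}\hat\mu_j\\T^{1/2}\hat\gamma\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\mu_j\\T^{1/2}\gamma\end{pmatrix},\sigma^2\Gamma_b^{-1}\right),\qquad \Gamma_b=\begin{pmatrix}1&b'\\b&I_k\end{pmatrix}.$$
The first column of $\Gamma_b^{-1}$ is $v=(v_1,v_2)=(1,-b)/(1-\|b\|^2)$. The smallest eigenvalue of $\Gamma_b$ is $1-\|b\|$, so $\Gamma_b^{-1}\preceq2I$ on the event $B=\{\|b\|\le1/2\}$.

Define weights $c=(c_1,c_2)$ and known positive constants by
$$c_1=1_B\,(v_1-\mathrm E[v_1\mid B]),\qquad c_2=1_B\,v_2,\qquad \lambda_1=N^2\mathrm Ec_1^2,\qquad \lambda_2=\frac Nk\mathrm E\|c_2\|^2,$$
and let $\lambda=\min(\lambda_1,\lambda_2)$. By the spherical symmetry of $b$,
$$\mathrm Ec=0,\qquad \mathrm E[cv']=\mathrm E[cc']=\operatorname{diag}\left(\frac{\lambda_1}{N^2},\frac{\lambda_2}{N}I_k\right).\tag{3}$$
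For fixed $k$, the vector $\sqrt N\,b$ converges in law to $\mathcal N(0,I_k)$ and each of its moments stays bounded. Thus $\lambda_1\to2k$ and $\lambda_2\to1$.

### 2.2 From vector fields to unbiased estimators

Multiplying $c$ by a statistic whose law does not depend on $b$ gives an unbiased estimator of zero. To obtain such statistics, I add residual noise to the coefficients until their covariance no longer depends on $b$. Using residuals in this way is familiar from the comparison of linear Normal experiments (Hansen and Torgersen, 1974).

Express the OLS residual in an orthonormal basis of the orthogonal complement of the columns of $W_\perp^*$, chosen measurably from $W_\perp^*$. This gives $s-k$ iid $\mathcal N(0,\sigma^2)$ variables, independent of $(W,Y_0^*,\dots,Y_m^*,\hat\gamma)$. Suppose for now that $\nu=s-2k-1\ge1$. Let $e$ collect the first $k+1$ of these variables, and let $\hat\sigma^2$ be the mean square of the other $\nu$. On $B$, define
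$$\begin{pmatrix}\xi\\\sqrt N\,\zeta\end{pmatrix}=\begin{pmatrix}\hat\mu_j\\T^{1/2}\hat\gamma\end{pmatrix}+(2I-\Gamma_b^{-1})^{1/2}e,\qquad Z=Y_0^*.$$
Given any value of $b$ in $B$, the variables $\xi,\zeta,Z,\hat\sigma$ are independent, with
$$\begin{aligned}\xi&\sim\mathcal N(\mu_j,2\sigma^2),&\zeta\mid T&\sim\mathcal N\big((T/N)^{1/2}\gamma,\;2\sigma^2I_k/N\big),\\ Z&\sim\mathcal N(\eta,V),&\hat\sigma^2&\sim\sigma^2\chi^2_\nu/\nu .\end{aligned}\tag{4}$$
Here $V=\sigma^2+\|\gamma\|_\Sigma^2$, and $T$ is Wishart with $N$ degrees of freedom and scale $\Sigma$. This law does not involve $b$. I write $\tilde{\mathrm E}$ and $\tilde{\mathrm P}$ for expectation and probability under it.

For a function $F=(F_1,F_2)\in\mathbb R\times\mathbb R^k$ of $(\xi,\zeta,Z,\hat\sigma)$, set
$$\tilde\mu_j=\hat\mu_j-\hat\sigma^2\left(\frac{c_1F_1}{\lambda_1}+\frac{c_2'F_2}{\lambda_2\sqrt N}\right),\tag{5}$$
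with no correction outside $B$. Gradients and divergences of $F$ refer to $(\xi,\zeta)$ only.

**Lemma 1 (Bias and gain of the corrected estimator).** *Let $\nu\ge1$. Let $F$ be Lipschitz in $(\xi,\zeta)$, with $\hat\sigma\|F\|$ and $\hat\sigma^2\|\nabla F\|$ bounded. Suppose that $F_1^2/\lambda_1+\|F_2\|^2/\lambda_2\le\Psi$, where $\Psi(\xi,\zeta,Z,\hat\sigma)$ is nonincreasing in $\hat\sigma$. Then (5) is unbiased, and*
$$N^2\Delta_j\ge\tilde{\mathrm E}\left[\hat\sigma^2\left(2\operatorname{div}F-\left(1+\frac2\nu\right)\Psi\right)\right].$$

*Proof.* Let $g=\hat\mu_j-\tilde\mu_j$. Conditioning on $b$ and using (3) gives $\mathrm Eg=0$ and
$$\mathrm Eg^2=N^{-2}\,\tilde{\mathrm E}\big[\hat\sigma^4(F_1^2/\lambda_1+\|F_2\|^2/\lambda_2)\big].$$
Now condition on $(W_j^*,W_\perp^*,e,\hat\sigma,Z)$. By Gaussian integration by parts (Stein, 1981), multiplying a component of $F$ by $\hat\mu_j-\mu_j$ has the same effect in expectation as applying $\sigma^2(v_1\partial_\xi+N^{-1/2}v_2'\nabla_\zeta)$ to it. Conditioning next on $b$ alone, (3) yields
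$$\mathrm E[(\hat\mu_j-\mu_j)g]=\sigma^2N^{-2}\,\tilde{\mathrm E}[\hat\sigma^2\operatorname{div}F].$$
Inequality (2), applied to $\hat\sigma$ with $w=f=\hat\sigma^2$, gives $\tilde{\mathrm E}[\hat\sigma^4\Psi]\le(1+2/\nu)\sigma^2\tilde{\mathrm E}[\hat\sigma^2\Psi]$. The claim follows from $\sigma^2\Delta_j=2\mathrm E[(\hat\mu_j-\mu_j)g]-\mathrm Eg^2$. ∎

### 2.3 The outcome mean as a third dimension

For $k=1$ the divergence in Lemma 1 is taken in the plane, where there is no Stein effect. However, $Z$ cannot be concentrated on a scale much smaller than that of $\zeta$, whatever the intercept. The next lemma expresses this uniformly in the parameter.

**Lemma 2 (Spread of the outcome mean).** *Let $N\ge2k$, let $a>0$ be a constant, and put $D=a+\|\zeta\|^2+Z^2$. At every $\theta$,*
$$\tilde{\mathrm E}\big[\|\zeta\|^2/D^2\big]\le7\,\tilde{\mathrm E}\big[Z^2/D^2\big].$$

*Proof.* Fix $y>0$. If $\eta=0$, integration by parts gives
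$$\tilde{\mathrm E}\frac{Z^2}{(y+Z^2)^2}=V\,\tilde{\mathrm E}\left[\frac1{(y+Z^2)^2}-\frac{4Z^2}{(y+Z^2)^3}\right]\ge V\,\tilde{\mathrm E}\frac1{(y+Z^2)^2}-\frac{4V}y\,\tilde{\mathrm E}\frac{Z^2}{(y+Z^2)^2}.$$
With the increasing function $\psi(y)=yV/(y+4V)$, this reads
$$\tilde{\mathrm E}\big[Z^2(y+Z^2)^{-2}\big]\ge\psi(y)\,\tilde{\mathrm E}\big[(y+Z^2)^{-2}\big].\tag{6}$$
A nonzero $\eta$ multiplies the density of $|Z|$ by a constant times the increasing function $\cosh(\eta|Z|/V)$. By (2), this can only raise the ratio of the two expectations in (6). So (6) holds for all $\eta$.

Let $Q=\|\zeta\|^2$ and $h(Q)=\tilde{\mathrm E}[D^{-2}\mid Q]$, which decreases in $Q$. Taking $y=a+Q$ in (6) gives
$$\tilde{\mathrm E}[Z^2/D^2]\ge\tilde{\mathrm E}[\psi(Q)h(Q)].$$
Since $Q=\psi(Q)(4+Q/V)$, inequality (2) with weight $\psi$ gives
$$\tilde{\mathrm E}[Qh(Q)]\le\frac{\tilde{\mathrm E}Q}{\tilde{\mathrm E}\psi(Q)}\,\tilde{\mathrm E}[\psi(Q)h(Q)].$$

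It remains to bound the ratio by 7. Put $\tau^2=2\sigma^2/N$. As $\gamma'T\gamma\sim\|\gamma\|_\Sigma^2\chi^2_N$, we have $\tilde{\mathrm E}Q=\|\gamma\|_\Sigma^2+k\tau^2\le V$ and
$$\tilde{\mathrm E}Q^2=(1+2/N)\|\gamma\|_\Sigma^4+(2k+4)\tau^2\|\gamma\|_\Sigma^2+k(k+2)\tau^4\le3(\tilde{\mathrm E}Q)^2.$$
By Cauchy–Schwarz,
$$(\tilde{\mathrm E}Q)^2\le\tilde{\mathrm E}\psi(Q)\cdot\tilde{\mathrm E}[Q(4+Q/V)]\le7\,\tilde{\mathrm E}\psi(Q)\cdot\tilde{\mathrm E}Q.\qquad∎$$

### 2.4 Dominance with any number of controls

For one control I use the field
$$F=\varepsilon\,\frac{(7\xi,\;8\zeta)}{D},\qquad D=\xi^2+\zeta^2+Z^2+\hat\sigma^2 .\tag{7}$$
It satisfies
$$\operatorname{div}F=\varepsilon\left(\frac1D+\frac{14\hat\sigma^2}{D^2}+\frac{2(7Z^2-\zeta^2)}{D^2}\right),\qquad \|F\|^2\le\frac{64\varepsilon^2}D.\tag{8}$$
The unequal coefficients 7 and 8 produce the term $1/D$. By Lemma 2, the last term in the divergence has nonnegative expectation given $(\xi,\hat\sigma)$.

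**Theorem 1 (One control suffices).** *Let $m,k\ge1$ and $n\ge m+k+3$. For every nonzero $l\in\mathbb R^m$, some unbiased estimator of $l'\beta$ has strictly smaller variance than OLS at every $\theta$. In particular, there is an unbiased improvement with $\Delta(\theta)>0$ at every $\theta$.*

*Proof.* The first two steps improve on $\hat\mu_j$ in (1) when $k=1$. The third reduces the theorem to that case.

*Step 1: $k=1$ and $s\ge4$.* Here $\nu\ge1$. Use (7) with $\varepsilon=\lambda/200$ and $\Psi=64\varepsilon^2/(\lambda D)$. Lemma 1 shows that (5) is unbiased, and with (8) and Lemma 2 it gives
$$N^2\Delta_j\ge\left(2\varepsilon-\frac{192\varepsilon^2}\lambda\right)\tilde{\mathrm E}\frac{\hat\sigma^2}D\ge\varepsilon\,\tilde{\mathrm E}\frac{\hat\sigma^2}D>0.$$

*Step 2: $k=1$ and $s=3$.* There are two residuals, and the construction needs three. Reweighting supplies the third. Let $R$ be the length of the residual vector. Draw $\Omega$ uniformly on the unit sphere in $\mathbb R^3$, independently of the data, and set
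$$e=R\,(\Omega_1,\Omega_2)',\qquad \hat\sigma=R\,|\Omega_3|.$$
Let $\mathrm P^*$ have density $R/\mathrm ER$ with respect to the true law. Under $\mathrm P^*$ we have $R^2\sim\sigma^2\chi_3^2$, so $R\Omega\sim\mathcal N(0,\sigma^2I_3)$. This vector remains independent of $(W,Y_0^*,\dots,Y_m^*,\hat\gamma)$, whose law is unchanged. Thus (4) holds under $\mathrm P^*$ with $\nu=1$.

Use (5) and (7), replacing the leading factor $\hat\sigma^2$ in (5) by $R\hat\sigma$, and let $g=\hat\mu_j-\tilde\mu_j$. Below, $C$ denotes numerical constants. Note that $\hat\sigma\|F\|$ is bounded. Also $\hat\sigma\|\nabla F\|\le C\varepsilon\hat\sigma/(\xi^2+\hat\sigma^2)$, which is integrable. The calculation in Lemma 1, carried out under $\mathrm P^*$, therefore gives $\mathrm Eg=0$ and
$$\mathrm E[(\hat\mu_j-\mu_j)g]=(\mathrm ER)\,\frac{\sigma^2}{N^2}\,\tilde{\mathrm E}[\hat\sigma\operatorname{div}F]\ge(\mathrm ER)\,\frac{\varepsilon\sigma^2}{16}\,\tilde{\mathrm E}\frac{\hat\sigma}D.$$
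Since $c$ is bounded and $R\le\|e\|+\hat\sigma$,
$$\mathrm Eg^2\le C\varepsilon^2(\mathrm ER)\,\mathrm E^*\big[1_B(\|e\|+\hat\sigma)\hat\sigma^2/D\big].$$

On $B$ we have $\|\nabla_eD^{-1}\|\le\sqrt2/(\hat\sigma D)$. Let $\mathrm E_e$ integrate over $e\sim\mathcal N(0,\sigma^2I_2)$ alone, and put $\bar e=\mathrm E_e[\|e\|/D]/\mathrm E_e[1/D]$. Jensen's inequality and integration by parts give
$$\bar e^2\le\frac{\mathrm E_e[\|e\|^2/D]}{\mathrm E_e[1/D]}\le2\sigma^2+\frac{\sqrt2\,\sigma^2}{\hat\sigma}\,\bar e,$$
so $\bar e\le\sqrt2(\sigma+\sigma^2/\hat\sigma)$. Using this bound, and then (2) with weight $\hat\sigma$,
$$\mathrm Eg^2\le C\varepsilon^2(\mathrm ER)\,\tilde{\mathrm E}\left[\frac{\hat\sigma(\sigma^2+\sigma\hat\sigma+\hat\sigma^2)}D\right]\le C\varepsilon^2(\mathrm ER)\,\sigma^2\,\tilde{\mathrm E}\frac{\hat\sigma}D .$$
A small enough numerical $\varepsilon$ thus gives $\Delta_j>0$ at every $\theta$. Averaging the estimator over $\Omega$ removes the randomization, keeps it unbiased, and does not raise its variance.

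*Step 3: general $k$ and $l$.* Condition on the last $k-1$ columns $W^-$ of $W$ (there are none if $k=1$). The first column is then a linear combination of $\mathbf 1$ and the columns of $W^-$, plus iid Normal noise. Project the data onto the orthogonal complement of the columns of $W^-$. In that space, build the basis of Section 1 from the projections of $\mathbf 1$ and $x$, which almost surely have rank $1+m$.

Conditionally on $W^-$, this gives model (1) with one control, some value of $\eta$, and $s-k+1\ge3$ in place of $s$. By the Frisch–Waugh theorem, the OLS estimator of $\beta$ is unchanged. Rotate the new $q_x$ so that $l'\beta$ is a known nonzero multiple of the new $\mu_1$. Step 1 or Step 2 then gives an estimator of $l'\beta$ that is conditionally unbiased and has strictly smaller conditional variance than OLS. The unconditional variance of OLS is finite, so both properties survive averaging over $W^-$.

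Applying this to each coordinate of the original $\mu$ gives the last claim. ∎

**Corollary 1 (Analysis of covariance).** *In the model of Section 1 with one treatment, one control and $n\ge5$, there is an estimator $\tilde\beta$ with $\mathrm E\tilde\beta=\beta$ and $\operatorname{Var}\tilde\beta<\operatorname{Var}\hat\beta^{\mathrm{OLS}}$ at every $\theta$.*

## 3. The Largest Possible Gain

The number of controls does not decide whether an improvement exists, but it does decide how large one can be.

### 3.1 A bound for all unbiased improvements

It suffices to bound the gain in the submodel $\sigma=1$, $\Sigma=I_k$, $\alpha_W=0$. There $\Delta$ is a function of $\vartheta=(\eta,\mu,\gamma)\in\mathbb R^{1+m+k}$. As in Brown's (1971) approach to admissibility, I integrate it against a squared test function. Unbiasedness removes the leading term, so that derivatives in every direction receive a weight of order $n^{-2}$.

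For $s\ge k+4$, the inverse Wishart moment formula (von Rosen, 1988) gives
$$\mathrm ES^{-2}=\kappa I_k,\qquad \kappa=\frac{s-1}{(s-k)(s-k-1)(s-k-3)}.$$
For fixed $m$ and $k$, $\kappa\sim n^{-2}$.

**Theorem 2 (A Hardy inequality for the gain).** *Let $n\ge m+k+5$. In this submodel, for every unbiased improvement and every compactly supported Lipschitz function $f$ on $\mathbb R^{1+m+k}$,*
$$\int\Delta f^2\,d\vartheta\le4\kappa\int\Big(m\|\nabla_\gamma f\|^2+k(m+k+1)\|\nabla_{\eta,\mu}f\|^2\Big)\,d\vartheta .$$

*Proof.* Let $g=\hat\mu-\tilde\mu$. Since $\Delta\ge0$, $\mathrm E_\vartheta\|g\|^2$ is at most four times the constant risk of OLS.

The law of $W$ does not depend on $\vartheta$. Given $W$, model (1) is a Normal linear regression with coefficient $\vartheta$. Write $\mathcal L_\vartheta$ for its likelihood. The least-squares error equals its conditional covariance matrix times the score. Hence
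$$\hat\mu_j-\mu_j=(\iota_j+d_j)'\nabla\log\mathcal L_\vartheta,\qquad d_j=\Big((W_i^{*\prime}S^{-1}W_j^*)_{i=0}^m,\;-S^{-1}W_j^*\Big),$$
where $\iota_j$ is the unit vector for $\mu_j$.

Changing the sign of one $W_i^*$ at a time, and using $\mathrm ES^{-2}=\kappa I_k$, shows that $\mathrm E[d_jd_j']$ is diagonal. Its $\gamma$-block is $\kappa I_k$. Its entries for $i\ne j$ equal $\mathrm E\operatorname{tr}S^{-2}=k\kappa$. Its entry for $i=j$ is
$$2\,\mathrm E\operatorname{tr}S^{-2}+\mathrm E(\operatorname{tr}S^{-1})^2\le(k+2)k\kappa .$$

These second-moment bounds justify Fubini's theorem. Integrating by parts in $\vartheta$ for fixed data,
$$\int f^2\,\mathrm E_\vartheta[g_j(\hat\mu_j-\mu_j)]=-2\int f\,\mathrm E_\vartheta[g_j(\iota_j+d_j)']\nabla f=-2\int f\,\mathrm E_\vartheta[g_jd_j']\nabla f,$$
where the last equality uses $\mathrm E_\vartheta g_j=0$. Therefore
$$\int\Delta_jf^2=\int\mathrm E_\vartheta\big[-4fg_j\,d_j'\nabla f-f^2g_j^2\big]\le4\int\mathrm E(d_j'\nabla f)^2 .$$
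Summing over $j$ proves the claim. ∎

### 3.2 Sharp rates and constants

Theorem 2 shows that a gain of larger order than $n^{-2}$ cannot hold throughout a fixed open set of $\vartheta$. I therefore consider the neighborhoods
$$\Theta_\rho=\{\theta:\ |\eta|\le\sigma,\ \|\mu\|\le\sigma,\ \|\gamma\|_\Sigma\le\rho\sigma\}$$
and the best gain that can be guaranteed on them,
$$G_n(\rho)=\sup_{\text{unbiased improvements}}\ \inf_{\theta\in\Theta_\rho}\Delta(\theta).$$
The estimators in the supremum must be unbiased and no worse than OLS on the whole parameter space. For $k\ge3$, let $\omega_k$ be the first positive zero of the Bessel function $J_{k/2-2}$. For example, $\omega_3=\pi/2$.

**Theorem 3 (Optimal gain).** *Fix $m,k\ge1$. Let $n\to\infty$ and $\rho=\rho_n\to0$ with $n\rho^2\ge1$. Then*
$$G_n(\rho)\asymp\begin{cases}\dfrac1{n^2\rho},&k=1,\\[2ex]\dfrac1{n^2\rho^2\log(1/\rho)},&k=2,\\[2ex]\dfrac1{n^2\rho^2},&k\ge3.\end{cases}$$
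*If in addition $n\rho^2\to\infty$, then*
$$G_n(\rho)\sim\frac{8m}{n^2\rho^2\log(1/\rho)}\quad(k=2),\qquad G_n(\rho)\sim\frac{4m\,\omega_k^2}{n^2\rho^2}\quad(k\ge3).$$

*Proof.* Write $L=\log(1/\rho)$ and fix $\delta\in(0,1)$. All statements are for large $n$.

*A radial function for $k\ge3$.* With $p=k/2-1$, define
$$\Phi(u)=\frac{u^{-p}J_p(\omega_ku)}{J_p(\omega_k)}\quad(u\le1),\qquad \Phi(u)=u^{2-k}\quad(u\ge1).$$
I use the following facts from Watson (1944). The positive zeros $z_1<z_2<\cdots$ of $J_p$ all exceed $\omega_k$. The function $z^{-p}J_p(z)$ is a positive multiple of $\prod_i(1-z^2/z_i^2)$. Finally, $zJ_p'(z)=zJ_{p-1}(z)-pJ_p(z)$.

It follows that $\Phi$ is positive, decreasing and continuously differentiable, and that $-u\Phi'/\Phi$ is nondecreasing. By Bessel's equation,
$$\Phi''+\frac{k-1}u\Phi'+\omega_k^2\,1_{\{u<1\}}\Phi=0.\tag{9}$$
Viewing $\Phi$ as a radial function on $\mathbb R^k$ and integrating by parts gives $\int\|\nabla\Phi\|^2=\omega_k^2\int_{u\le1}\Phi^2$.

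*Upper bounds.* In Theorem 2 take $f=f_0(\eta,\mu)\varphi(\gamma)$. Choose $f_0$ equal to one on $\{|\eta|\le1,\|\mu\|\le1\}$, with $\int f_0^2$ at most $1+\delta$ times the volume of that set. Because $\Delta\ge0$ everywhere,
$$G_n(\rho)\int_{\|\gamma\|\le\rho}\varphi^2\le4\kappa\left((1+\delta)m\int\|\nabla\varphi\|^2+C_\delta\int\varphi^2\right),$$
where $C_\delta$ depends only on $\delta,m,k$.

- For $k=1$, the choice $\varphi=(1-|\gamma|)_+$ gives $G_n=O(\kappa/\rho)$.
- For $k=2$, take $\varphi=\min\{1,\log_+(1/\|\gamma\|)/L\}$. The three integrals are $\pi\rho^2$, $2\pi/L$ and $O(L^{-2})$. Hence $G_n\le(1+\delta+o(1))\,8m\kappa/(\rho^2L)$.
- For $k\ge3$, take $\varphi=(\Phi(\|\gamma\|/\rho)-\delta)_+$ and put $I_\Phi=\int_{u\le1}\Phi^2$. The first integral is at least $(1-\delta)^2\rho^kI_\Phi$, the second is at most $\omega_k^2\rho^{k-2}I_\Phi$, and the third is $O(\rho^k)$. Hence $G_n\le(1+\delta+o(1))(1-\delta)^{-2}\,4m\omega_k^2\kappa/\rho^2$.

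Letting $\delta\downarrow0$ after $n\to\infty$ gives all the upper bounds.

*Constructions.* I apply (5) to each of the $m$ coordinates. Let
$$\pi_n(t)=\inf_{\Theta_\rho}\tilde{\mathrm P}(\|\zeta\|<t\rho\hat\sigma).$$
By (4), on $\Theta_\rho$ the ratio $\|\zeta\|/(\rho\hat\sigma)$ is stochastically no larger than
$$\frac{\chi_N/\sqrt N+\sqrt{2/(N\rho^2)}\,\chi_k}{\chi_\nu/\sqrt\nu},$$
with independent chi variables. So there is a constant $t$ with $\pi_n(t)\ge3/4$, which I use for the rates. If $n\rho^2\to\infty$, then $\pi_n(t)\to1$ for every $t>1$, which I use for the constants.

*One control.* Add $\varepsilon\ell/D$ to the second component of (7), where $\ell$ is $\zeta/(t\rho)$ truncated to $[-\hat\sigma,\hat\sigma]$. Now $\|F\|^2\le65\varepsilon^2/D$. Since $2|\zeta\ell|\le\zeta^2/2+2\hat\sigma^2$,
$$\partial_\zeta\frac\ell D\ge\frac{1_{\{|\zeta|<t\rho\hat\sigma\}}}{t\rho D}-\frac1{2D}-\frac{2\hat\sigma^2}{D^2}.$$
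With $\varepsilon=\lambda/200$, equation (8) and Lemmas 1 and 2 give, at every $\theta$,
$$N^2\Delta_j\ge\varepsilon\,\tilde{\mathrm E}\left[\frac{\hat\sigma^2}D\left(1-\frac{195}{200}+\frac2{t\rho}1_{\{|\zeta|<t\rho\hat\sigma\}}\right)\right]>0.$$
On $\Theta_\rho$, $\tilde{\mathrm E}D/\sigma^2$ is uniformly bounded, and $\hat\sigma/\sigma\to1$ in probability. So $\hat\sigma^2/D$ exceeds a positive constant with probability at least $3/4$. As $\pi_n(t)\ge3/4$ and $\lambda\to1$, the gain on $\Theta_\rho$ is at least a constant times $1/(n^2\rho)$.

*Radial fields.* For $k\ge2$ take
$$F_1=0,\qquad F_2=\frac{\zeta\,H(u)}{\|\zeta\|^2},\qquad u=\frac{\|\zeta\|}{\sqrt a}.$$
In both cases below, $a=a(Z,\hat\sigma)$ increases in $\hat\sigma$ and is at least a positive multiple of $\hat\sigma^2$. The profile $H\ge0$ is nondecreasing, and $y\mapsto yH(\|y\|)/\|y\|^2$ is bounded and Lipschitz. Lemma 1 therefore applies with $\Psi=\|F_2\|^2/\lambda_2$. Writing $A=(1+2/\nu)/\lambda_2$, which tends to one, we get
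$$N^2\Delta_j\ge\tilde{\mathrm E}\left[\hat\sigma^2\,\frac{2uH'+2(k-2)H-AH^2}{au^2}\right].\tag{10}$$

*Three or more controls.* Take $a=t^2\rho^2\hat\sigma^2$ and $H=-(2/A)\,u\Phi'/\Phi$. By (9), the numerator in (10) equals $(4/A)\,\omega_k^2u^21_{\{u<1\}}$. At every $\theta$,
$$N^2\Delta_j\ge\frac{4\omega_k^2}{At^2\rho^2}\,\tilde{\mathrm P}(\|\zeta\|<t\rho\hat\sigma)>0.\tag{11}$$
Summing over $j$ gives the rate. When $n\rho^2\to\infty$, letting $t\downarrow1$ after $n\to\infty$ gives the constant.

*Two controls.* Put $a=L^2\hat\sigma^2+Z^2$, $u_0=t\rho/L<1$ and $A_\delta=(1+\delta)A$. Fix $\varepsilon>0$ such that $7A_\delta(4+1/\delta)\varepsilon\le4$ for all large $n$. Let $H=H_0+H_1$, where
$$H_0(u)=\frac{\varepsilon u^2}{1+u^2},\qquad H_1(u)=\begin{cases}h_0\,u^2/u_0^2,&u\le u_0,\\[.5ex]\big(1/\varepsilon+\tfrac12A_\delta\log(1/u)\big)^{-1},&u_0\le u\le1,\\[.5ex]\varepsilon,&u\ge1,\end{cases}$$
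and $h_0$ makes $H_1$ continuous. Then $h_0\sim2/((1+\delta)L)$.

We have $AH^2\le A_\delta(H_1^2+H_0^2/\delta)$. On $(u_0,1)$ we have $2uH_1'=A_\delta H_1^2$, and on $[1,\infty)$ we have $H_1\le2H_0$. With $D=a+\|\zeta\|^2$, these facts give
$$\frac{2uH'-AH^2}{au^2}\ge\frac{4\varepsilon a-A_\delta(4+1/\delta)\varepsilon^2\|\zeta\|^2}{D^2}+1_{\{u<u_0\}}\frac{(4-A_\delta h_0)h_0}{au_0^2}.$$
Since $a\ge Z^2$, Lemma 2 shows that the first term has nonnegative expectation given $\hat\sigma$, at every $\theta$. The second term is nonnegative. The estimator is therefore an unbiased improvement.

If $\|\zeta\|<t\rho\hat\sigma$ and $Z^2\le\delta L^2\hat\sigma^2$, then $u<u_0$ and $au_0^2\le(1+\delta)t^2\rho^2\hat\sigma^2$. The condition on $Z$ holds with probability tending to one, uniformly on $\Theta_\rho$. Hence, on $\Theta_\rho$,
$$N^2\Delta_j\ge\frac{8\,(\pi_n(t)-o(1))}{(1+\delta)^2t^2\rho^2L}.$$
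Summing over $j$ gives the rate. When $n\rho^2\to\infty$, letting $t\downarrow1$ and $\delta\downarrow0$ after $n\to\infty$ gives the constant. ∎

Estimating $\gamma$ costs OLS an excess risk of $mk\sigma^2/(s-k-1)$ over adjustment with the true $\gamma$. Taking $\rho=n^{-1/2}$ shows how much of this cost can be recovered.

**Corollary 2 (Recoverable share of the cost of adjustment).** *For fixed $m$ and $k$, the largest share of this excess risk that an unbiased improvement can remove throughout $\Theta_{1/\sqrt n}$ has order $n^{-1/2}$ for $k=1$, order $1/\log n$ for $k=2$, and order one for $k\ge3$.*

## 4. Invariance and the Number of Controls

Spiess's estimator has two translation properties that the estimator in Corollary 1 gives up:

- *Effect equivariance:* replacing $Y$ by $Y+q_xy$, for $y\in\mathbb R^m$, adds $y$ to $\tilde\mu$.
- *Level invariance:* adding a constant to every outcome leaves $\tilde\mu$ unchanged.

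The first makes the gain independent of $\mu$, and the second makes it independent of $\eta$. Suppose we require one, both or neither. The number of coordinates of $\vartheta$ on which the gain can still depend is
$$d=k+m\cdot1\{\text{effect equivariance not required}\}+1\{\text{level invariance not required}\}.$$

**Proposition 1 (Exact thresholds under invariance).** *Let $m,k\ge1$ and $n\ge m+2k+4$. If $d\ge3$, some unbiased improvement with the required properties has $\Delta>0$ at every $\theta$. If $d\le2$, every unbiased improvement with the required properties equals OLS almost surely.*

*Proof.* The sample size ensures that Lemmas 1 and 2 and Theorem 2 apply.

Let $d\ge3$. Among the inputs to the correction in (5), an effect shift changes only $\xi$ and a level shift changes only $Z$. The following cases are exhaustive, with $\varepsilon>0$ small.

1. If $k\ge3$, the estimator behind (11) has both properties.
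2. If $k=2$ and level invariance is not required, take $F=(0,\varepsilon\zeta/D)$ with $D=\hat\sigma^2+Z^2+\|\zeta\|^2$. Then $\operatorname{div}F=2\varepsilon(\hat\sigma^2+Z^2)/D^2$ and $\|F\|^2=\varepsilon^2\|\zeta\|^2/D^2$. Lemmas 1 and 2 give $\Delta>0$.
3. If $k=2$ and effect equivariance is not required, take $F=\varepsilon(\xi,\zeta)/D$ with $D=\hat\sigma^2+\xi^2+\|\zeta\|^2$. Then $\operatorname{div}F\ge\varepsilon/D$ and $\|F\|^2\le\varepsilon^2/D$. Lemma 1 gives $\Delta>0$.
4. If $k=1$, $m\ge2$, and effect equivariance is not required, use (7) with $Z=Y_i^*$ for some $i\in\{1,\dots,m\}\setminus\{j\}$. Then (4) holds with $\mu_i$ in place of $\eta$, so Step 1 of Theorem 1 applies. The estimator is level invariant.
5. If $k=m=1$ and neither property is required, use Theorem 1.

Now let $d\le2$. In the submodel of Theorem 2, write $\vartheta=(\vartheta_1,\vartheta_2)$, where $\Delta$ depends only on $\vartheta_1\in\mathbb R^d$. Take $f=f_1(\vartheta_1)f_2(\vartheta_2/M)$, divide by $\int f_2(\vartheta_2/M)^2d\vartheta_2$, and let $M\to\infty$. This gives
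$$\int_{\mathbb R^d}\Delta f_1^2\le C\int_{\mathbb R^d}\|\nabla f_1\|^2$$
with $C$ independent of $f_1$. The right side can be made arbitrarily small while $f_1=1$ on any given ball, by a linear cutoff for $d=1$ and a logarithmic one for $d=2$. So $\Delta=0$ almost everywhere.

The same conclusion holds for $(\tilde\mu+\hat\mu)/2$, which is also an unbiased improvement with the required properties. Its gain is $\Delta/2+\mathrm E_\vartheta\|\tilde\mu-\hat\mu\|^2/4$. Thus $\tilde\mu=\hat\mu$ almost surely at some parameter value. All laws in the model are mutually absolutely continuous, so this holds at every parameter value. ∎

Requiring both properties gives $d=k$. At these sample sizes, Spiess's condition $k\ge3$ is therefore sharp for estimators that share both translation properties of his, and it can be weakened once either is dropped.

## Conclusion

In the Normal linear model with an intercept and Normal controls independent of treatment, a single control makes least squares inadmissible among unbiased estimators. Three controls still mark a boundary: for fixed dimensions, only from there on can an unbiased dominating estimator recover a non-vanishing share of the cost of estimating the control coefficients throughout a root-$n$ neighborhood. With one control the gain is small, and Theorem 3 shows that no other construction achieves a better order. The leading constant for one control remains open.
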